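# Sampling the Generalized Top-$k$ Mallows Model in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized top-$k$ Mallows model describes customers who rank $k$ favourites among $n$ products and leave the others unranked. The best known algorithms for sampling it exactly and for computing its choice probabilities, due to Haddadan and Ahmadian (2025), take time exponential in $\gamma=\min\{k,n-k\}$. We give (1) an exact sampler whose total expected time is $k\cdot\mathrm{polylog}(n)$ for all values of the parameters, which is optimal up to logarithmic factors, (2) an elementary exact sampler with $O(k\gamma)$ pre-processing and $O(k\log k)$ time per sample, and (3) an algorithm that computes all choice probabilities of an assortment $\mathcal A$ in time $O(k^2\gamma+|\mathcal A|)$. The first result rests on a zero-freeness property of the model. This property also yields a deterministic near-linear-time approximation of the normalizing constant.

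## 1 Introduction

Customers rarely order an entire catalogue. A typical preference is a short ranked list, and a typical observation is the one product picked from an assortment. The Mallows model (Mallows, 1957) makes a ranking exponentially less likely as its distance from a central ranking grows. Chierichetti et al. (2018) carried it over to top-$k$ lists. Haddadan and Ahmadian (2025) added product weights and used the resulting model, TopKGMM, to predict choices.

Simulating this model requires samples, and comparing parameter values by likelihood requires its normalizing constant. For full rankings both tasks are easy, because the distribution factors over the products. For top-$k$ lists, leaving out one product changes the penalties of all later ones. The algorithms of Haddadan and Ahmadian deal with this by enumerating the possible sets of omitted products, which limits them to small $k$.

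In this paper we first replace the enumeration by a sum over lattice paths. We then evaluate and sample this sum in near-linear time, although the lattice can have quadratic size.

### 1.1 Related Work

**Choice modeling.** Désir et al. (2021) compute choice probabilities in polynomial time for the Mallows model on permutations. Feng and Tang (2022) modify the distance so that these probabilities have a closed form. For TopKGMM, the algorithm DyPChiP of Haddadan and Ahmadian (2025, Theorem 4.1) has the stated bound $O(2^\gamma k^3|\mathcal A|^2)$.

**Mallows model.** On permutations, the entries of the inversion table are independent (Fligner and Verducci, 1986), and this underlies sampling by repeated insertion (Doignon et al., 2004). Collas and Irurozki (2021) sample the first $k$ positions of a Mallows permutation in time $O(k\log k)$, but that distribution differs from the one studied here.

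For the unweighted top-$k$ model, Chierichetti et al. (2018) give an exact sampler with running time $O(k^24^k+k^2\log n)$ and a Markov chain for approximate sampling. The closest result to ours is the sampler PRIM of Haddadan and Ahmadian (2025, Theorem 3.1). Its stated bounds are $O(k2^\gamma)$ for pre-processing and space, and $O(k\log n)$ per sample. We keep their idea of first drawing the set of central products that appear in the list, which they call the *profile*.

**Techniques.** The near-linear sampler borrows several ideas.

- Approximating a zero-free partition function through a polynomial for its logarithm is Barvinok's (2016) method. Zero-free sectors were used for fixed-size sampling by Alimohammadi et al. (2021).
- Our proof of zero-freeness uses shrinking discs, as in proofs of the Cauchy–Kovalevskaya theorem (see Nirenberg, 1972).
- Our matrix–vector product combines monotone matrix search (Aggarwal et al., 1987) with interpolation on small boxes, as in butterfly algorithms (Candès et al., 2009).
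- Ahmad et al. (2021) advance constant-coefficient recurrences by many steps at once with the FFT, taking shorter steps near the boundary. We use a similar schedule for coefficients that vary in both coordinates.

### 1.2 Summary of Contributions

1. *Sampling.* LeapWalk is an exact sampler with near-linear total expected time, uniformly in all parameters. TableWalk is a simple exact sampler with polynomial pre-processing (Theorem 3.1).

   | Sampler | Pre-processing and space | Time per sample |
   |---|---|---|
   | PRIM (Haddadan and Ahmadian) | $O(k2^\gamma)$ | $O(k\log n)$ |
   | LeapWalk | $O(k\log^9 n)$ | $O(k\log^3k)$ expected |
   | TableWalk | $O(k\gamma)$ | $O(k\log k)$ |
   | Equal weights | $O(k)$ | $O(k\log k)$ |

2. *Normalizing Constant.* We compute it deterministically, within a factor $e^{\pm\varepsilon}$, in time $O(k\log^9(n/\varepsilon))$ (Theorem 3.1).

3. *Choice Probabilities.* TwoPass computes all choice probabilities of an assortment exactly in time $O(k^2\gamma+|\mathcal A|)$ (Theorem 4.1).

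## 2 Preliminaries and Definitions

Let $2\le k<n$, $m=n-k$ and $\gamma=\min\{k,m\}$. A *top-$k$ list* $\tau$ is a sequence of $k$ distinct elements of $[n]$. We write $i'\succ_\tau i$ if $i'$ is listed and $i$ is either listed later or unlisted. After relabelling, the *center* is $(1,\dots,k)$. Its elements are *central*, and the other $m$ elements are *outsiders*. For $i\in[k]$ let

$$I_i(\tau)=\#\{i'\in[n]: i'>i,\ i'\succ_\tau i\},\qquad P_i(\tau)=\#\{i'\in[n]: i'>i,\ i\text{ and }i'\text{ are unlisted}\}.$$

Let $d(\tau)$ be the number of listed outsiders.

**The model.** Given $\beta,p,w_0,\dots,w_k\ge0$, the *mass* of $\tau$ is

$$\exp\Big(-\beta w_0p\binom{d(\tau)}2-\beta\sum_{i=1}^kw_i\big(I_i(\tau)+pP_i(\tau)\big)\Big).$$

The normalizing constant $\mathcal M$ is the total mass. The TopKGMM distribution $\mathcal D$ is the mass divided by $\mathcal M$. This follows Definition 2.1 and the sampling algorithm of Haddadan and Ahmadian (2025). Remark A.1 treats another convention for $P_i$.

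**Conventions.** As in that work, running times count operations on real numbers. Arithmetic, comparisons, elementary functions, and uniform draws from $[0,1]$ or from at most $n$ integers have unit cost. All implied constants are absolute.

We say that $\tilde y>0$ approximates $y>0$ with *error* $\eta$ if $|\ln(\tilde y/y)|\le\eta$. Taking sums of positive terms does not increase the error, and errors add under products and quotients. We write $(m)_d=m(m-1)\cdots(m-d+1)$.

## 3 Sampling from TopKGMM

**Theorem 3.1 (Sampling from TopKGMM).** *The following hold for every instance $\mathcal D$.*

*(a) After deterministic pre-processing in time and space $O(k\log^9n)$, independent exact samples from $\mathcal D$ can be drawn in expected time $O(k\log^3k)$ each. For every $\varepsilon\in(0,1]$, the constant $\mathcal M$ can be computed deterministically with error $\varepsilon$ in time $O(k\log^9(n/\varepsilon))$.*

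*(b) After pre-processing in time and space $O(k\gamma)$, independent exact samples can be drawn in worst-case time $O(k\log k)$ each.*

*(c) If $w_1=\dots=w_k$, the pre-processing in (b) can be reduced to $O(k)$.*

Any sampler must write $k$ elements, so (a) is optimal up to logarithmic factors. This section presents the algorithms and the lemmas behind them. All proofs are in Appendix A.

### 3.1 Pattern-based TopKGMM Distribution

We build a list from $k$ empty slots. Visit the central elements $1,\dots,k$ in order. Either *keep* the current element, placing it in a free slot, or *drop* it. At the end, fill the remaining slots with distinct outsiders. Every list arises in exactly one way.

We number the steps downwards, so step $j$ handles element $k+1-j$. The process is in *state* $(j,t)$ when $j$ steps remain and $t$ elements have been dropped. We call $t$ the *level*. States satisfy $0\le t\le\min\{m,k-j\}$, and state $(j,t)$ has $j+t$ free slots.

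Put $a_j=\beta w_{k+1-j}$ and $b=\beta w_0p$, and define

$$\alpha_j(t)=\frac1{j+t}\sum_{v=0}^{j+t-1}e^{-a_jv},\qquad \delta_j(t)=e^{-a_j(j+t+p(m-1-t))},\qquad G(t)=\binom mt e^{-b\binom t2}.$$

**Definition 3.2 (Pattern).** A *pattern* $x$ is a sequence of $k$ keep or drop decisions with at most $m$ drops. Its weight $W(x)$ is the product of $\alpha_j(t)$ over its keeps, $\delta_j(t)$ over its drops, and $G$ at its final level. Here $(j,t)$ is the state in which each decision is made.

**Lemma 3.3.** *The lists with pattern $x$ have total mass $k!\,W(x)$. A list can be drawn from $\mathcal D$ conditioned on its pattern in time $O(k\log k)$.*

It therefore suffices to sample patterns in proportion to $W$. Let $h_j(t)$ be the total weight of the continuations from $(j,t)$. Then

$$h_0(t)=G(t),\qquad h_j(t)=\alpha_j(t)h_{j-1}(t)+\delta_j(t)h_{j-1}(t+1),\tag{1}$$

where the last term is omitted if $t=m$. With $Z=h_k(0)$ we have $\mathcal M=k!\,Z$.

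**TableWalk** fills in this table. It then starts at $(k,0)$ and, in state $(j,t)$, keeps with probability $\alpha_j(t)h_{j-1}(t)/h_j(t)$. To go faster we must skip most of the table.

### 3.2 Block Kernels

Fix $\varepsilon\in(0,1]$. The function $\ln\delta_j$ can be arbitrarily steep, so we first *pad* it. Put $\hat\delta_j=\delta_j+e^{-L}$, and define $\hat W,\hat h,\hat Z$ with $\hat\delta_j$ in place of $\delta_j$.

**Lemma 3.4 (Padding).** *There is an explicit $L=O(\log^2n+\log(1/\varepsilon))$, with $L\ge1$, such that $Z\le\hat Z\le e^{\varepsilon/2}Z$.*

Let $\psi(z)=\int_0^1e^{-zs}\,ds$. Then $\alpha_j(t)=\psi(a_j(j+t))/\psi(a_j)$. Hence $\alpha_j$ and $\hat\delta_j$ extend to entire functions of $t$ that are positive on the real line.

A *block* of length $B$ is a run of $B$ consecutive steps. Its *kernel* $K(t,d)$ sums, over the decision sequences of the block with $d$ drops, the product of the factors $\alpha$ and $\hat\delta$ collected when the block is entered at level $t$. We allow complex $t$, and we set $K(t,d)=0$ unless $0\le d\le B$. If $K_1,K_2$ are the kernels of the two halves of a block that starts with step $j$, then

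$$K(t,d)=\sum_uK_1(t,u)K_2(t+u,d-u),\qquad \hat h_j(t)=\sum_dK(t,d)\hat h_{j-B}(t+d).\tag{2}$$

The second identity holds for states with $t\le m-B$.

Define the *depth* of a level by $\operatorname{dep}(t)=\min\{t,m-t\}$, and let $\Lambda=10^5L$. The next lemma is the main structural result.

**Lemma 3.5 (Zero-freeness).** *Let $\operatorname{dep}(t_0)\ge\Lambda S$, and let $K$ be the kernel of a block of length $B\le S$. Write $\rho_d(t)=K(t,d+1)/K(t,d)$. For every complex $t$ with $|t-t_0|<24S$:*

1. *$K(t,d)\ne0$ and $|\partial_t\ln K(t,d)|\le1$ for $0\le d\le B$;*
2. *$|\partial_t\ln\rho_d(t)|\le1/(8S)$ for $0\le d<B$;*
3. *if $t$ is real, then $\ln\rho_{d-1}(t)-\ln\rho_d(t)\ge1/B$ for $1\le d<B$.*

Part 1 lets us store a kernel as $B+1$ polynomials of low degree. Parts 2 and 3 let us multiply by it quickly. To fix the degree, put

$$\eta_l=8k\,4^{-D}(22D^2)^l,\qquad\eta_*=\eta_{\log_2k},$$

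and let $D$ be the least positive integer with

$$\eta_*\le\varepsilon/(100Dk^2).\tag{3}$$

Taking logarithms shows that $D=O(\log^{5/4}(k/\varepsilon))$ and $\log k=O(D)$.

In the next two lemmas, $B\le S\le k$ are powers of two and $\operatorname{dep}(t_0)\ge\Lambda S$. An *$\eta$-oracle* for $K$ on a real interval $T$ returns in time $O(D)$ a value $\tilde K(t,d)$ with error $\eta$, for any $t\in T$ and $0\le d\le B$.

**Lemma 3.6 (Fast product).** *Suppose that the kernel of a block of length $B$ has an $\eta$-oracle on $T\subseteq[t_0,t_0+2S]$, where $\eta_0\le\eta\le\eta_*$. Let $\xi,\xi+1,\dots,\xi+N-1\in T$, and set*

$$\mathbf K_{uv}=K(\xi+u,v-u),\qquad 0\le u<N,\quad 0\le v<N+B.$$

*The product of $\mathbf K$ or $\mathbf K^{\top}$ with a positive vector can be computed in time $O((N+B)D^3)$, with error $20D\eta$ in every entry.*

**Lemma 3.7 (Building oracles).** *Take a block of length $S$ and all sub-blocks obtained from it by repeated halving. To a sub-block preceded by $o$ steps of the block, assign the interval $T_o=[t_0,t_0+S+o]$. In total time $O(SD^4\log k)$ we can build $\eta_*$-oracles for the block and all these sub-blocks on their intervals.*

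### 3.3 Sampling Algorithm

Let $\nu(j)$ be the largest power of two dividing $j$, with $\nu(0)=\infty$. A state $(j,t)$ is a *checkpoint* if $\operatorname{dep}(t)\le3\Lambda\nu(j)$. For $j\ge1$, its *stride* is the largest power of two $S\le\nu(j)$ with $\Lambda S\le\operatorname{dep}(t)$, or $1$ if there is no such power. The initial state $(k,0)$ is a checkpoint. We will see that a leap of one stride from a checkpoint always lands on a checkpoint.

**LeapWalk, pre-processing.** Set $\tilde h_0=G$. For $j=1,\dots,k$, compute $\tilde h_j$ at the checkpoints as follows.

1. At checkpoints of stride $1$, apply (1) with $\hat\delta_j$.
2. For each $S\ge2$, split the checkpoints of stride $S$ into as few runs as possible, each consisting of at most $S$ consecutive levels.
3. For a run with lowest level $t_0$, apply Lemma 3.7 to the steps $j,\dots,j-S+1$. Then evaluate the second sum in (2) on the run by Lemma 3.6, with input $\tilde h_{j-S}$.

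Put $\tilde Z=\tilde h_k(0)$.

**LeapWalk, sampling.** Start at $(k,0)$.

1. At a checkpoint $(j,t)$ of stride $S$, draw $d\le m-t$ in proportion to $\tilde K(t,d)\tilde h_{j-S}(t+d)$. Kernels of single steps are evaluated exactly.
2. Draw the number $u$ of drops in the first half of the block in proportion to $\tilde K_1(t,u)\tilde K_2(t+u,d-u)$. Recurse on both halves, down to single steps.
3. Move to $(j-S,t+d)$, and repeat until $j=0$. Let $x$ be the resulting pattern, and let $\pi(x)$ be the product of the probabilities of all draws made.
4. Accept $x$ with probability $W(x)/(e^{\varepsilon}\tilde Z\pi(x))$, and otherwise start again. Complete an accepted pattern to a list by Lemma 3.3.

Step 4 removes the effect of both the padding and the approximations.

## 4 Choice modeling and probabilities

Regard the no-purchase option $\varnothing$ as one of the $n$ elements, and write $\mathcal A^\varnothing=\mathcal A\cup\{\varnothing\}$. A customer with list $\tau\sim\mathcal D$ picks the first listed element of $\mathcal A^\varnothing$. If none is listed, she picks uniformly from $\mathcal A^\varnothing$.

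### 4.1 Calculation of Choice Probabilities: TwoPass

**Theorem 4.1 (Choice probabilities).** *For every instance $\mathcal D$ and assortment $\mathcal A$, the choice probabilities of all elements of $\mathcal A^\varnothing$ can be computed exactly in total time $O(k^2\gamma+|\mathcal A|)$.*

**Overview of TwoPass.** An offered element wins if no other offered element is placed above it, either earlier or later in the process. Given the state and the free slot it takes, these two conditions separate. A forward table handles the earlier elements, and a backward table handles the later ones. Neither table depends on the identity of the winner, so one pair of tables serves the whole assortment.

## 5 Conclusion

Up to logarithmic factors, an exact sample from TopKGMM costs no more than writing it down, and choice probabilities are computable in polynomial time. LeapWalk has large constants and is meant to settle the asymptotic complexity. TableWalk is the natural choice at moderate $k$. Our bounds count real operations, and we have not analysed rounding errors. It remains open whether exact choice probabilities can be computed in near-linear time.

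## A Missing proofs and details

We use four classical facts.

- **Gauss–Lucas.** The zeros of the derivative of a nonconstant polynomial lie in the convex hull of the zeros of the polynomial.
- **Carathéodory's inequality.** If $g$ is analytic with positive real part on the disc of radius $r$ about $t$, then $|g'(t)|\le2\operatorname{Re}g(t)/r$.
- **Chebyshev interpolation** (Rivlin, 1974). Let $\ell_1,\dots,\ell_D$ be the Lagrange basis for the $D$ Chebyshev nodes of an interval $T$ of length at most $r$. On $T$ we have $\sum_l|\ell_l|\le1+\frac2\pi\ln D\le D$. If $g$ is analytic with $|g|\le M$ within distance $r$ of $T$, then its interpolant differs from it by at most $2M4^{-D}$ on $T$. This follows from the remainder formula and Cauchy's estimate.
- **FFT.** A Toeplitz matrix with at most $\omega$ rows and columns can be applied to a vector in time $O(\omega\log(2\omega))$.

### A.1 Missing details from Section 3.1

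**Proof of Lemma 3.3.** Suppose that element $i$ is visited in state $(j,t)$. The $j+t$ free slots are exactly those that will hold elements $\ge i$.

If $i$ is placed with $v$ free slots above it, then $I_i=v$ and $P_i=0$. If $i$ is dropped, then $I_i=j+t$. In that case $P_i=m-1-t$, because exactly $t$ of the $m$ unlisted elements are smaller than $i$. So the mass of a list with $d$ drops is the product of

$$e^{-a_jv}\ \text{for each keep},\qquad\delta_j(t)\ \text{for each drop},\qquad e^{-b\binom d2}.\tag{4}$$

Fix the pattern. Summing over $v$ gives $(j+t)\alpha_j(t)$ at each keep. The keeps occur with $k,k-1,\dots,d+1$ free slots, and the outsiders can be arranged in $(m)_d$ ways. Since $(k!/d!)(m)_d=k!\binom md$, the total mass is $k!\,W(x)$.

By (4), given the pattern, the values $v$ are independent truncated geometric variables. The outsiders form an independent uniform sequence of $d$ distinct elements. Each $v$ is drawn in time $O(\log k)$ by binary search on its distribution function, and a balanced search tree finds the corresponding free slot in the same time. The outsiders are drawn by $d$ steps of a Fisher–Yates shuffle, storing only the displaced entries in a search tree. ∎

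**Proof of Theorem 3.1(b).** The table (1) has $O(k\gamma)$ entries, and each costs $O(1)$. The transition probabilities of TableWalk along a pattern $x$ telescope to $W(x)/Z$. Now apply Lemma 3.3. ∎

**Proof of Theorem 3.1(c).** Let $q=e^{-\beta w_1}$ and $[f]_q=1+q+\dots+q^{f-1}$. In a pattern with $d$ drops, the number of free slots at a drop is $d$ plus the number of later keeps. Let $\operatorname{inv}(x)$ count the pairs consisting of a drop and a later keep. Then

$$W(x)=q^{\operatorname{inv}(x)}\cdot G(d)\,q^{d^2+p\left(dm-\binom{d+1}2\right)}\prod_{f=d+1}^k\frac{[f]_q}f.$$

Over the patterns with $d$ drops, $q^{\operatorname{inv}(x)}$ sums to the Gaussian binomial coefficient $\binom kd_q$. Prefix products therefore give the law of $d$ in time $O(k)$.

Draw $d$ from this law. When $j$ steps and $s$ drops remain, keep with probability $\binom{j-1}s_q/\binom js_q=[j-s]_q/[j]_q$. Finish by Lemma 3.3. ∎

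**Remark A.1.** The distance of Fagin et al. (2003), and the worked example of Haddadan and Ahmadian (2025), count only central elements $i'$ in $P_i$. Under that convention a drop has $P_i=d-1-t$, where $d$ is the final level. Part (c) still holds, with $\binom d2$ in place of $dm-\binom{d+1}2$. For unequal weights, one table for each $d$ gives part (b) with $O(k\gamma^2)$ pre-processing. Part (a) and Theorem 4.1 are claimed only for the model of Section 2.

### A.2 Missing proofs from Section 3.2

**Proof of Lemma 3.4.** Let $\theta=\ln(3n^3)$ and $R=2n^4e^{2\theta(1+\ln n)}$. We first show that

$$h_j(t+1)\le R\,h_j(t)\tag{5}$$

whenever $(j,t+1)$ is a state. We use three facts about the weights:

- $\alpha_j(t)\ge1/n$, and $\alpha_j(t)$ is nonincreasing in $t$, being the average of a nonincreasing sequence;
- $\delta_j(t)\le1$ for $t<m$;
- $G(d)\le nG(d-1)$.

Draw a continuation from $(j,t+1)$ in proportion to its weight. Number its drops from last to first, and let $e^{-E_r}$ be the factor of the $r$-th.

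Changing the last $r$ drops into keeps multiplies the weight by at least $e^{E_1+\dots+E_r}n^{-2r}$. At most $n^r$ continuations have the same image under this change. Hence the probability of having at least $r$ drops and $E_1+\dots+E_r>r\theta$ is at most $n^{3r}e^{-r\theta}=3^{-r}$. Call a continuation *good* if this happens for no $r$. Good continuations carry at least half of $h_j(t+1)$.

Take a good continuation, change its last drop (if any) into a keep, and start it from level $t$ instead. The factors of the old keeps do not decrease. The changed step loses at most a factor $n$, and $G$ loses at most a factor $n^2$.

For $r\ge2$, let $a$ be the coefficient $a_{j'}$ of the step $j'$ at which the $r$-th drop occurs. This drop was made at a level at most $m-r$, so $E_r\ge ap(r-1)$. Lowering its level by one raises $E_r$ by $a(p-1)\le2E_r/r$. Summation by parts and goodness give $\sum_rE_r/r\le\theta(1+\ln n)$.

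In total the weight falls by a factor of at most $n^3e^{2\theta(1+\ln n)}$. Each image has at most $k+1\le n$ preimages. This proves (5).

Set $L=\ln(2n^2R/\varepsilon)$. By (5) and (1),

$$e^{-L}h_{j-1}(t+1)\le e^{-L}Rn\,h_j(t)=\frac{\varepsilon}{2n}h_j(t).$$

Induction on $j$ now gives $h_j\le\hat h_j\le(1+\frac\varepsilon{2n})^jh_j\le e^{\varepsilon/2}h_j$. ∎

**Proof of Lemma 3.5.** For a power series $g(t)=\sum_lg_l(t-t_0)^l$, put $\|g\|_r=\sum_l|g_l|r^l$. This norm is submultiplicative and bounds $|g|$ on the disc $|t-t_0|\le r$. It is nondecreasing and convex in $r$. With $\Delta g(t)=g(t+1)-g(t)$, termwise comparison gives

$$\|\Delta g\|_r\le\|g\|_{r+1}-\|g\|_r\le\|g'\|_{r+1},\qquad\|g-g(t_0)\|_r\le r\|g'\|_r.\tag{6}$$

*Step 1: single steps.* Let $g$ be $\alpha_j$ or $\hat\delta_j$, and let $R_0=4000S\le\operatorname{dep}(t_0)/(20L)$. We claim that

$$|g(t)/g(t_0)-1|\le\tfrac12\qquad\text{for }|t-t_0|\le R_0.\tag{7}$$

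For $\alpha_j$, write $a_j(j+t)=z_0(1+\zeta)$, where $z_0=a_j(j+t_0)\ge0$ and $|\zeta|\le1/20$. The integral formula for $\psi$ gives

$$|\psi(z_0(1+\zeta))-\psi(z_0)|\le\psi(z_0(1-|\zeta|))-\psi(z_0)\le\Big(\frac1{1-|\zeta|}-1\Big)\psi(z_0).$$

The last step holds because $z\psi(z)=1-e^{-z}$ is increasing. This proves (7) for $\alpha_j$.

For $\hat\delta_j$, write $\delta_j=e^{-E}$ and $E_0=E(t_0)$. We have $E_0\ge a_j(1+p)\operatorname{dep}(t_0)/2$, so

$$|E(t)-E_0|\le a_j(1+p)R_0\le E_0/(10L).$$

Hence $|\hat\delta_j(t)-\hat\delta_j(t_0)|\le e^{-E_0}(e^{E_0/(10L)}-1)$. If $E_0\le2L$, this is at most $e^{-E_0}/2$. Otherwise it is at most $e^{-0.9E_0}\le e^{-1.8L}\le e^{-L}/2$. This proves (7) for $\hat\delta_j$.

By (7), $|\ln(g/g(t_0))|\le1$ on the disc of radius $R_0$, so its $l$-th Taylor coefficient has modulus at most $R_0^{-l}$. Since $34S\le R_0/2$,

$$\|g'/g\|_{34S}\le4/R_0=\kappa,\qquad\text{where }\kappa:=1/(1000S).\tag{8}$$

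*Step 2: a zero-free sector.* Fix $z$ in $\Sigma=\{0\}\cup\{z:|\arg z|\le3\pi/4\}$. Put $\sigma_0=1$ and

$$\sigma_s(t)=\alpha(t)\sigma_{s-1}(t)+z\hat\delta(t)\sigma_{s-1}(t+1),$$

where $\alpha,\hat\delta$ belong to the $s$-th step from the end of the block. Then $\sigma_B(t)=\sum_dK(t,d)z^d$.

Let $r_s=34S-2s$. We show by induction on $s\le B$ that $\sigma_s$ has no zero in $|t-t_0|\le r_s$, and that $U_s=\sigma_s'/\sigma_s$ satisfies $\|U_s\|_{r_s}\le5\kappa s$. This is clear for $s=0$.

For the inductive step, let $r=r_s$ and $\lambda=\hat\delta/\alpha$. On the disc of radius $r$,

$$\sigma_s=\alpha\,\sigma_{s-1}\,(1+y_0e^\phi),\qquad y_0=z\lambda(t_0)\in\Sigma,\qquad\phi=\ln\frac{\lambda}{\lambda(t_0)}+\Delta\ln\sigma_{s-1}.$$

By (6), (8) and the induction hypothesis, $\|\phi\|_r\le34S\cdot2\kappa+5\kappa S<0.1$. Since $y_0\in\Sigma$, we have $|1+y_0|\ge\max\{1,|y_0|\}/\sqrt2$. So $c_0=y_0/(1+y_0)$ satisfies $|c_0|\le\sqrt2$, and

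$$1+y_0e^\phi=(1+y_0)\big(1+c_0(e^\phi-1)\big),\qquad\|c_0(e^\phi-1)\|_r\le0.15.$$

Therefore $\sigma_s$ has no zero on the disc. Moreover,

$$c:=\frac{y_0e^\phi}{1+y_0e^\phi}=\frac{c_0e^\phi}{1+c_0(e^\phi-1)}\qquad\text{satisfies}\qquad\|c\|_r\le\frac{\sqrt2\,e^{0.1}}{0.85}<2.$$

Differentiation gives $U_s=U_{s-1}+\alpha'/\alpha+c\,(\lambda'/\lambda+\Delta U_{s-1})$. By (6), (8) and convexity in the radius,

$$\|U_s\|_r\le5\kappa+\|U_{s-1}\|_r+2\big(\|U_{s-1}\|_{r+1}-\|U_{s-1}\|_r\big)\le5\kappa+\|U_{s-1}\|_{r+2}.$$

Since $r+2=r_{s-1}$, the induction is complete.

*Step 3: coefficients.* Fix $t$ with $|t-t_0|\le32S$. The polynomial $Q(z)=\sum_dK(t,d)z^d$ has degree $B$, because $K(t,B)$ is a product of values of $\hat\delta$ that are nonzero by (7). By Step 2, its zeros lie in the convex set $\{z\ne0:|\arg(-z)|<\pi/4\}$. By Gauss–Lucas, so do the zeros of $Q^{(d)}$ for $d<B$. Hence $K(t,d)\ne0$, and

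$$Q^{(d)}(z)=d!\,K(t,d)\prod_{l=1}^{B-d}(1+\mu_lz),\qquad|\arg\mu_l|<\pi/4.$$

Comparing the coefficients of $z$ gives $(d+1)\rho_d(t)=\sum_l\mu_l$. Thus $\rho_d^2$ has positive real part on the disc of radius $32S$. Carathéodory's inequality for $\rho_d^2$, with radius $8S$, gives part 2.

Next, $K(t,0)$ is a product of $B$ functions $\alpha_j(t)$. By (8) and part 2, $|\partial_t\ln K(t,d)|\le\kappa B+d/(8S)\le1$. This gives part 1.

Finally, let $t$ be real and $d\le B-2$. Comparing also the coefficients of $z^2$,

$$(d+1)^2\rho_d^2-(d+1)(d+2)\rho_d\rho_{d+1}=\sum_l\mu_l^2.$$

The left side is real, and the right side has positive real part. So $\ln(\rho_d/\rho_{d+1})\ge\ln\frac{d+2}{d+1}\ge1/B$, which is part 3. ∎

**Proof of Lemma 3.6.** Let $\mathbf A$ be $\mathbf K$ or $\mathbf K^\top$, let $\tilde{\mathbf A}$ be its oracle version, and let $g$ be the input vector. Put $M_{rc}=\ln(\tilde{\mathbf A}_{rc}\,g_c)$, with value $-\infty$ outside the band of nonzero entries. Every row has a finite entry. We discard most entries and multiply by the rest with the FFT.

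*Step 1: row maxima.* For $t,t+1\in T$ and $1\le d<B$, Lemma 3.5 gives

$$\ln\rho_{d-1}(t+1)-\ln\rho_d(t)\ge\frac1B-\frac1{8S}\ge\frac7{8B}.$$

The left side is the mixed second difference of $\ln\mathbf K$ on a $2\times2$ square of adjacent entries inside the band. Transposition and the factors $g_c$ do not affect it. The oracle changes it by at most $4\eta\le3/(8B)$.

Suppose that $r<r'$, $c<c'$, and that $M_{rc'}$ and $M_{r'c}$ are finite. The rectangle they span then lies in the band. Summing over its squares gives

$$M_{rc}+M_{r'c'}\ge M_{rc'}+M_{r'c}+\frac{(r'-r)(c'-c)}{2B}.\tag{9}$$

By (9), any choice of maximizing columns $c(r)$ is nondecreasing in $r$. We find such a choice by scanning the middle row and recursing on both sides. This takes $O((N+B)D)$ oracle calls, since $N+B\le4k$ and $\log k=O(D)$. For $r$ before the first row or after the last row, let $c(r)$ be the first or last column, respectively.

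*Step 2: discarding entries.* Let $\omega=\lceil\sqrt B\rceil$, so that $B\le\omega^2\le2B$. Suppose that $M_{rc}$ is finite and $c>c(r+\omega)+6D\omega$. Apply (9) to the rows $r,r+\omega$ and the columns $c(r+\omega),c$. Since $c(r+\omega)$ maximizes its row, we get $M_{rc}\le M_{r,c(r+\omega)}-3D$. Symmetrically, $M_{rc}\le M_{r,c(r-\omega)}-3D$ if $c<c(r-\omega)-6D\omega$.

Cut the matrix into tiles of size $\omega\times\omega$, with smaller tiles at the edges. In the group of rows that starts at $r_0$, retain only the tiles that meet the columns

$$[\,c(r_0-\omega)-6D\omega,\ c(r_0+2\omega)+6D\omega\,].$$

The discarded terms form at most a fraction $4k\,e^{2\eta}e^{-3D}\le\eta$ of each true row sum. Over all groups, the differences $c(r_0+2\omega)-c(r_0-\omega)$ sum to at most $3(N+B)$. So $O(D(N+B)/\omega)$ tiles remain.

*Step 3: one tile.* Return to the indices $u,v$ of $\mathbf K$. A tile that misses the band contributes nothing, and a tile with only one value of $u$ is evaluated directly. In any other tile, the levels $t=\xi+u$ span an interval $T'\subseteq T$ of length at most $\omega$. The differences $d=v-u$ that lie in $[0,B]$ form a set $J$ of fewer than $2\omega$ consecutive integers.

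Fix $d_0\in J$, and let $\Phi_d(t)=K(t,d)/K(t,d_0)$ for $d\in J$. By Lemma 3.5(2), $|\partial_t\ln\Phi_d|\le\omega/(4S)$. So for $t\in T'$ and complex $t'$ within distance $\omega$ of $T'$,

$$|\Phi_d(t')|\le e^{\omega^2/(2S)}\Phi_d(t)\le e\,\Phi_d(t).$$

Let $t_1,\dots,t_D$ be the Chebyshev nodes of $T'$, and let $\tilde\Phi_d(t_l)$ be the corresponding quotient of oracle values. For $t\in T'$,

$$\Big|\sum_l\ell_l(t)\tilde\Phi_d(t_l)-\Phi_d(t)\Big|\le\big(2e4^{-D}+De(e^{2\eta}-1)\big)\Phi_d(t)\le7D\eta\,\Phi_d(t).$$

Set $\tilde\Phi_d=0$ for $d\notin[0,B]$. Since $D\eta\le1/100$, the expression

$$\sum_{l=1}^D\big[\tilde K(\xi+u,d_0)\,\ell_l(\xi+u)\big]\,\tilde\Phi_{v-u}(t_l)$$

approximates each nonzero entry of the tile with error $9D\eta$, and it vanishes at the other entries. It is a sum of $D$ products of a diagonal matrix and a Toeplitz matrix. Forming these factors, and applying their sum or its transpose to a vector, takes time $O(\omega D^2)$.

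Over all retained tiles the time is $O((N+B)D^3)$. Since $g$ is positive, the total error is at most $9D\eta+2\eta\le20D\eta$. ∎

**Proof of Lemma 3.7.** We build $\eta_l$-oracles for the sub-blocks of length $2^l$, by induction on $l$. Single steps are evaluated exactly.

Consider a sub-block of length $B=2^{l+1}$ with interval $T_o$. Its halves have $\eta_l$-oracles on $T_o$ and $T_{o+B/2}$. Let $\xi$ be a Chebyshev node of $T_o$. Then $\xi,\dots,\xi+B/2\in T_{o+B/2}$. By (2), the vector $K(\xi,\cdot)$ is the product of $\mathbf K_2^\top$ with the vector $K_1(\xi,\cdot)$. Lemma 3.6 computes it with error $\eta_l+20D\eta_l\le21D\eta_l$.

For each $d$, interpolate the logarithms of the $D$ computed values, and let $\tilde K(\cdot,d)$ be the exponential of the interpolant. By Lemma 3.5(1), $|\ln K(t,d)-\ln K(t_0,d)|\le4S$ within distance $2S$ of $T_o$. So the error on $T_o$ is at most

$$21D^2\eta_l+8S4^{-D}\le22D^2\eta_l=\eta_{l+1}.$$

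The sub-block costs $O(BD^4)$, and a query takes time $O(D)$ by Horner's rule. The lengths of all sub-blocks sum to $O(S\log k)$. ∎

### A.3 Missing details from Section 3.3

**Proof of Theorem 3.1(a).**

*Checkpoints.* Let $(j,t)$ be a checkpoint of stride $S$. A leap of $S$ steps changes the depth by at most $S$. There are two cases.

- If $S=\nu(j)$, then $\operatorname{dep}(t)\le3\Lambda S$ and $\nu(j-S)\ge2S$.
- If $S<\nu(j)$, then $\operatorname{dep}(t)<2\Lambda S$ and $\nu(j-S)=S$.

In both cases every state reached by the leap is a checkpoint. So the algorithm only reads values that it has already computed. If $S\ge2$, then $\operatorname{dep}(t)\ge\Lambda S$, so (2) and Lemmas 3.6 and 3.7 apply.

*Pre-processing time.* In both cases above, $\operatorname{dep}(t)\le3\Lambda S$. In particular, there are $O(\Lambda k)$ checkpoints of stride $1$.

Fix $S\ge2$. At most $k/S$ values of $j$ have checkpoints of stride $S$. For each such $j$, these checkpoints are specified by a range of depths. Their levels thus form at most two intervals, which give $O(\Lambda)$ runs. Each run costs $O(SD^4\log k)$. Summing over $S$, the total time is

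$$O(k\Lambda D^4\log^2k)=O(k\log^9(n/\varepsilon)).$$

*Normalizing constant.* Each leap adds at most $20D\eta_*$ to the error. Hence every $\tilde h_j(t)$ approximates $\hat h_j(t)$ with error $20Dk\eta_*\le\varepsilon/2$. By Lemma 3.4, $k!\,\tilde Z$ approximates $\mathcal M$ with error $\varepsilon$.

*Exactness.* A sub-block preceded by $o$ steps is entered at a level in $T_o$, so all oracle calls are valid. A pattern determines all the draws that produce it. Thus $\pi(x)$ is the probability that a trial proposes $x$.

If the kernels and $\hat h$ were known exactly, the probabilities of the draws would telescope by (2) to $\hat W(x)/\hat Z$. Every weight actually used has error at most $21Dk\eta_*$, so every probability has error at most $42Dk\eta_*$. A leap of length $S$ makes $S$ draws, so a trial makes $k$ draws. By (3), for every pattern $x$,

$$\pi(x)\ge e^{-\varepsilon/2}\,\frac{\hat W(x)}{\hat Z}\ge e^{-\varepsilon}\,\frac{W(x)}{\tilde Z}.$$

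The acceptance probability in step 4 is therefore at most $1$. A trial proposes and accepts $x$ with probability exactly $W(x)/(e^\varepsilon\tilde Z)$. So the accepted pattern has law $W/Z$, and by Lemma 3.3 the output has law $\mathcal D$.

*Sampling time.* A trial succeeds with probability $Z/(e^\varepsilon\tilde Z)\ge e^{-2\varepsilon}$. A draw for a block of length $B$ costs $O(BD)$, so a trial costs $O(kD\log k)$. Taking $\varepsilon=1/4$ gives expected time $O(k\log^3k)$ per sample. ∎

### A.4 Missing details from Section 4.1

**Proof of Theorem 4.1.** We use the factorization (4) of the mass. Let $r$ be the number of outsiders in $\mathcal A^\varnothing$. Let $\chi_j=0$ if the element of step $j$ lies in $\mathcal A^\varnothing$, and $\chi_j=1$ otherwise. Write $s_j(u)=\sum_{v=0}^{u-1}e^{-a_jv}$. Table entries outside the ranges given below, or at pairs $(j,t)$ that are not states, are zero.

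*Backward table.* For $0\le u\le j+t$, let $H_j(t,u)$ be the total mass of the ways to finish from $(j,t)$ that put no offered element in the first $u$ free slots. Then $H_0(t,u)=e^{-b\binom t2}(m-r)_u(m-u)_{t-u}$, and

$$H_j(t,u)=\chi_js_j(u)H_{j-1}(t,u-1)+\big(s_j(j+t)-s_j(u)\big)H_{j-1}(t,u)+\delta_j(t)H_{j-1}(t+1,u).$$

The three terms correspond to placing the current element in one of those $u$ slots, placing it lower, and dropping it. In particular, $\mathcal M=H_k(0,0)$.

*Forward table.* For $0\le u<j+t$, let $F_j(t,u)$ be the total mass of the ways to reach $(j,t)$ with no offered element placed above the $(u+1)$-th free slot. Then $F_k(0,u)=1$, and

$$F_{j-1}(t,u)=\chi_js_j(u+1)F_j(t,u+1)+\big(s_j(j+t)-s_j(u+1)\big)F_j(t,u)+\delta_j(t-1)F_j(t-1,u).$$

Here the element of step $j$ was placed above that slot, placed below it, or dropped.

*Combining the tables.* For $i\in\mathcal A^\varnothing$, let $V_i$ be the mass of the lists in which $i$ is the first listed offered element. Condition on the free slot that $i$ takes. If $i$ is central and is handled at step $j$, then

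$$V_i=\sum_t\sum_{u=0}^{j+t-1}F_j(t,u)\,e^{-a_ju}\,H_{j-1}(t,u).$$

All offered outsiders share the value

$$V_i=\sum_t\sum_{u=0}^{t-1}F_0(t,u)\,e^{-b\binom t2}(m-r)_u(m-u-1)_{t-u-1}.$$

The remaining lists contain no offered element. So $i$ is chosen with probability

$$\frac{V_i}{\mathcal M}+\frac1{|\mathcal A^\varnothing|}\Big(1-\sum_{i'\in\mathcal A^\varnothing}\frac{V_{i'}}{\mathcal M}\Big).$$

Each table has $O(k^2\gamma)$ entries. Once $(m)_u$ and $(m-r)_u$ are tabulated for $u\le\gamma$, each entry and each summand costs $O(1)$, since $(m-u)_{t-u}=(m)_t/(m)_u$. There are at most $k+1$ distinct sums $V_i$, each with $O(k\gamma)$ terms. The total time is $O(k^2\gamma+|\mathcal A|)$. ∎
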